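\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\PC}{P_{\mathrm C}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{The Exact Cost of Competition in Multi-Mode LLM Watermark Attribution: Critical Rates and a Universal Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A verifier with $K$ watermark keys must decide which key, if any, produced each of the $n$ tokens of a mixed document. For the Gumbel-max watermark, the best rule is known when the mode prior and the alternative densities are given. We determine how much power is attainable when this information must come from the document, and how that power depends on $K$.
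Let $K=e^{nR+o(n)}$, and let finitely many active modes be mixed by any stationary ergodic process. Each mode has a critical rate, for which we give a formula. Away from these rates, the optimal correct-label power converges to that of a verifier who is told the keys with critical rate above $R$ and sees nothing of the others. The limit is thus a staircase in $R$, and subexponentially many inactive keys cost nothing. Active modes help one another, and the gain in rate can be an arbitrarily large factor.
One detector, with no reference data and no model of the text or its edits, attains the staircase for all such processes. Its guarantee extends to individual documents, where it is asymptotically minimax, and it controls the Type I error at every length. In contrast, when the modes recur and each has a small share of the text, the power of the hidden Markov detector BLADE tends to zero as $K$ grows, however slowly.
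\end{abstract}

\begin{IEEEkeywords}
Large language models, watermarking, multi-mode attribution, fundamental limits, universal detection.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{T}{he} Gumbel-max watermark \cite{aaronson} couples the output of a large language model (LLM) to a secret key without changing the next-token distribution. From the key and the text, a verifier computes one pivotal statistic (pivot) per token. The pivot is uniform on unwatermarked text and tends to be large on watermarked text \cite{fernandez,li2025}. If a provider gives a different key, or mode, to each user, the pivots can also indicate whose request produced a passage.

Zhou, Zhao, Shen and Pu \cite{zhou} pose this question for documents that mix several modes with unwatermarked text. Every token is to be labeled with one of $K$ modes or with none, under a Type I error constraint. Their central observation is that the candidates compete for one error budget. For example, the correct-label power of the calibrated rule that reports the largest pivot decays like $1/K$. They derive the optimal rule for a given mode prior and given alternative densities. Their detector, BLADE, estimates the prior from neighboring pivots with a working Markov chain and estimates the density from reference data. Its loss is bounded by the errors of these two estimates.

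This leaves the size of the competition cost open. The loss bound does not say how large the optimum is, or whether any detector can approach it without knowing how the document was written and edited. Both questions matter when $K$ counts all users of a service, while only a few users contribute to a document.

Other results on the limits of watermarks concern a single key or a decision about the whole text. Lattimore \cite{lattimore} gives nearly matching bounds for detecting one key, and Blanchet et al.\ \cite{blanchet} find phase transitions for localizing one key. Li et al.\ \cite{forensics} show that identifying one of $K$ users takes $(1+o(1))(\log K)/h$ tokens from a known source of entropy rate $h$. They exclude mixtures of users and leave unknown edit channels open. Cohen et al.\ \cite{cohen} trace a mixed text to a member of a coalition. For mixtures, \cite{superposition} gives the order of the length needed to detect each key, and \cite{zhoubits} gives lengths sufficient to recover several messages. None of these works determines the attainable token-level power with many keys.

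We answer both questions for detectors that observe the pivots. Our contributions are the following.

\begin{itemize}
\item We find the limit of the optimal correct-label power when $(\log K)/n\to R$, for every stationary ergodic mixing of $m$ modes and every $R$ other than at most $m$ critical rates (Theorem~\ref{thm:limit}). Below its critical rate, a mode is attributed as if its key were known. Above it, the mode cannot be attributed, and its pivots are of no use for attributing other modes.
\item We construct one detector that attains this limit knowing only $n$, $K$ and the level $\alpha$ (Theorem~\ref{thm:universal}). Its guarantee depends only on the limiting window statistics of the document, so no stochastic model of the text or the editor is needed. At every length it has level $\alpha$, and with probability at least $1-1/n$ it names no inactive key anywhere.
\item We evaluate the limit in closed form for long spans. We also give documents whose modes are all attributable together, although none would be if the others were replaced by unwatermarked text.
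\item We identify documents on which the power of BLADE vanishes as $K\to\infty$, while the optimum is unchanged until $K$ is exponential in $n$.
\end{itemize}

The proofs draw on several earlier ideas. The attributable modes are the analogue of the maximum decodable subset of a multiple-access channel \cite{motahari}, and the critical rates form a lexicographically optimal base \cite{fujishige}. A related staircase occurs for planted subgraphs \cite{lee}. Testing every part of a group of keys given the rest follows Moulin's universal fingerprinting decoder \cite{moulin}. Our converse uses the truncated second-moment method of channel resolvability \cite{hanverdu,steinberg}. Choosing a window rule by an estimate of its performance follows universal denoising \cite{dude}. The new result is the exact token-level power, together with its attainment without labels, for modes with arbitrary dependence and memory.

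Section~\ref{sec:prelim} recalls the pivot model and BLADE, and Section~\ref{sec:formulation} states the problem. Section~\ref{sec:limit} gives the limit, and Section~\ref{sec:detector} constructs the detector. Section~\ref{sec:examples} contains the examples and the comparison with BLADE, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $(a)_+=\max\{a,0\}$ and $\ind\{\cdot\}$ for an indicator. Logarithms are natural, and densities are taken with respect to Lebesgue measure on a unit cube. In an array $\bx$, rows are positions and columns are modes. Thus $\bx_t$ is row $t$, $\bx_{-t}$ consists of the other rows, $\bx_S$ consists of the columns in $S$, and $\bx_{I,S}$ is a subarray.

\section{Preliminaries: Multi-Mode Gumbel-Max Watermarking}
\label{sec:prelim}

\subsection{Pivot Model}

At position $t$, a keyed hash of the context assigns a pseudorandom uniform value $U_{t,w}$ to each token $w$. Given the next-token probabilities $p_{t,w}$, the watermark selects the token that maximizes $(\log U_{t,w})/p_{t,w}$. Let $p_t^\star$ be the probability of the selected token. The pivot $r_{t,j}$ is the value that key $j$ assigns to the observed token. Under the generating key, its conditional distribution function is $x^{1/p_t^\star}$ \cite{li2025}.

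As in \cite{zhou}, repeated contexts are masked, and $t\in[n]$ indexes the remaining positions. Letting $n$ grow therefore presumes an unlimited supply of distinct contexts. Put $d_{t,j}=1/p_t^\star$ if token $t$ retains the watermark of key $j$, and $d_{t,j}=1$ otherwise. We identify a \emph{document} with the matrix $\bd\in[1,\infty)^{n\times K}$, which has at most one entry above $1$ in each row. The true state is $Z_t=j$ if $d_{t,j}>1$, and $Z_t=0$ if there is no such $j$. A token with $p_t^\star=1$ does not depend on any key, and we count it as a null. A key is \emph{active} if it equals $Z_t$ for some $t$.

\begin{assumption}
\label{ass:product}
Given $\bd$, the pivots are independent, and $\Pr(r_{t,j}\le x)=x^{d_{t,j}}$ for $0\le x\le1$.
\end{assumption}

This is the document-level form of the conditional product model of \cite{zhou}, and it is in force throughout. It is exact for an ideal hash when generation uses each key--context pair at most once, the document is assembled without access to the keys, and each scored context was either never used or used by one key to produce the scored token. Each pseudorandom vector then affects the text only through the token it selects, so conditioning on all generated text leaves these vectors independent. For a token substituted into an intact context, uniformity is an idealization, which we share with \cite{zhou}.

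\subsection{The BLADE Detector}
\label{sec:blade}

BLADE uses a working Markov chain on $\{0,\dots,K\}$ with a uniform initial state. From state $0$, the chain stays with probability $\rho_0$ and otherwise moves to a uniform key. From a key, it stays with probability $\rho_1$, moves to each other key with probability $(1-\rho_1)\beta/(K-1)$, and otherwise moves to $0$. The evidence at position $u$ is $1$ for state $0$ and $\lambda(r_{u,j})$ for key $j$, where
\begin{equation}
\lambda(x)=1-\theta+\theta\widehat f(x)
\end{equation}
and $\widehat f$ is a continuous, strictly increasing density on $[0,1]$. Let $\omega_{t,j}$ be the posterior probability of state $j$ at $t$ given the evidence at all other positions. The belief is $\widehat q_{t,j}=(1-\varepsilon)\omega_{t,j}/\sum_{i\ge1}\omega_{t,i}+\varepsilon/K$. BLADE reports the key with the largest score $\widehat q_{t,j}\widehat f(r_{t,j})$ if this score exceeds a calibrated threshold.

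\section{Problem Formulation}
\label{sec:formulation}

\subsection{Detectors and Correct-Label Power}

A detector maps the pivot matrix $\br$ to labels $\delta_t\in\{0,\dots,K\}$, possibly at random. Write $\psi_{t,j}(\br)=\Pr(\delta_t=j\mid\br)$. The detector has \emph{level} $\alpha\in(0,1)$ if
\begin{equation}
\label{eq:level}
\int_{[0,1]^K}\sum_{j=1}^K\psi_{t,j}(\br)\,d\br_t\le\alpha\qquad\text{for all }t\text{ and }\br_{-t}.
\end{equation}
This is the Type I constraint of \cite{zhou}, conditional on the pivots at the other positions. The correct-label power on a document is
\begin{equation}
\PC(\delta;\bd)=\frac1n\sum_{t=1}^n\Pr(\delta_t=Z_t\neq0).
\end{equation}
Dividing by the fraction of watermarked tokens gives the power per watermarked token.

\subsection{Random and Individual Documents}
\label{sec:sources}

Let $\Sigma_m$ be the set of vectors in $[1,\infty)^m$ with at most one coordinate above $1$. A \emph{profile} is a sequence of vectors $\bxi_t\in\Sigma_m$. Its label is $z_t=i$ if $\xi_{t,i}>1$, and $z_t=0$ otherwise. Its pivots are $x_{t,i}=U_{t,i}^{1/\xi_{t,i}}$, where the $U_{t,i}$ are independent uniform variables, independent of the profile.

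A \emph{source} is a stationary law $\mu$ of a profile $(\bxi_t)_{t\in\mathbb Z}$ such that $\Pr(z_0=i)>0$ and $\E\log\xi_{0,i}<\infty$ for each $i\in[m]$. The second condition says that the mean surprisal is finite. Span lengths, edits, token probabilities and the order of the modes may depend on each other in any way.

To form a random document from a random profile, draw distinct keys $J_1,\dots,J_m$ uniformly from $[K]$, independently of everything else. Set $d_{t,J_i}=\xi_{t,i}$ and set all other entries to $1$. For a source $\mu$ and $K=K_n\ge m$, define
\begin{equation}
\label{eq:problem}
\OPT_n=\sup\bigl\{\E\,\PC(\delta;\bd):\ \delta\text{ has level }\alpha\bigr\}.
\end{equation}
The detector in \eqref{eq:problem} may depend on $\mu$. The problem separates over $t$ and $\br_{-t}$. Hence $\OPT_n$ is the optimal value of \cite{zhou} with the true conditional prior and densities, averaged with weight $\Pr(Z_t\ne0\mid\br_{-t})$.

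We also consider documents that are not random. A sequence of documents, one for each $n$, \emph{has statistics} $\mu$ if there are distinct keys $J_1,\dots,J_m$, which may depend on $n$, with the following property. For every $k$, the empirical distribution of the windows $(d_{u,J_i})_{t<u\le t+k,\,i\in[m]}$, $0\le t\le n-k$, converges weakly to the law of $(\bxi_1,\dots,\bxi_k)$. Here $\mu$ need not be ergodic, and any number of further keys may be active. If the average surprisal is bounded, Prokhorov's theorem gives such convergence along a subsequence for any choice of keys. The limit is a source once the modes of frequency zero are discarded.

\section{Optimal Correct-Label Power}
\label{sec:limit}

\subsection{Known-Key Value and Critical Rates}

Two functions of a set $S\subseteq[m]$ determine the limit. The first is the power of a verifier who knows the keys of $S$ and ignores all other keys. A \emph{rule on} $S$ is a family of measurable functions $\psi_i(\bx_S)\ge0$, $i\in S$, of the two-sided pivot process, such that $\sum_i\psi_i\le1$ and $\int\sum_i\psi_i\,d\bx_{0,S}\le\alpha$ for every $\bx_{-0,S}$. The \emph{known-key value} is
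\begin{equation}
\label{eq:V}
V(S)=\sup_\psi\ \sum_{i\in S}\E\bigl[\ind\{z_0=i\}\psi_i(\bx_S)\bigr],\qquad V(\emptyset)=0.
\end{equation}
It is nondecreasing in $S$. The prior-weighted alternative density of mode $i$ is
\begin{equation}
\label{eq:a}
a_i(x)=\E\bigl[\ind\{z_0=i\}\,\xi_{0,i}\,x^{\xi_{0,i}-1}\bigm|\bx_{-0,S}\bigr].
\end{equation}
The Neyman--Pearson argument of \cite[Theorem 1]{zhou}, with randomization at ties, gives
\begin{equation}
V(S)=\E\min_{c\ge0}\Bigl\{c\alpha+\int_{[0,1]^S}\bigl(\max_{i\in S}a_i(u_i)-c\bigr)_+\,d\mathbf u\Bigr\}.
\end{equation}

The second function measures how far the pivots of $S$ are, jointly, from those of inactive keys. Let $D_k(S)$ be the Kullback--Leibler divergence of $\bx_{[k],S}$ from the uniform law, and let
\begin{equation}
D(S)=\lim_{k\to\infty}D_k(S)/k.
\end{equation}
The \emph{critical rate} of mode $i$ and the set of modes attributable at rate $R$ are
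\begin{equation}
\label{eq:critical}
R_i=\max_{S\ni i}\ \min_{\emptyset\ne B\subseteq S}\frac{D(S)-D(S\setminus B)}{|B|},\qquad S_R=\{i:R_i>R\}.
\end{equation}
We call $R$ \emph{noncritical} if $R\notin\{R_1,\dots,R_m\}$.

\begin{lemma}
\label{lem:rates}
For every source, $D$ exists and is finite, $R_i\ge D(\{i\})>0$, and $\sum_iR_i=D([m])$. For every $R\ge0$,
\begin{equation}
\label{eq:inside}
D(S_R)-D(S_R\setminus B)>R|B|\qquad\text{if }\emptyset\ne B\subseteq S_R.
\end{equation}
For every noncritical $R\ge0$,
\begin{equation}
\label{eq:outside}
D(S_R\cup B)-D(S_R)<R|B|\qquad\text{if }\emptyset\ne B\subseteq[m]\setminus S_R.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

Naming one of $e^{nR}$ keys takes $R$ nats per token. By \eqref{eq:inside}, every part of $S_R$ supplies this much evidence for each of its keys, given the rest of $S_R$. By \eqref{eq:outside}, no group of the remaining modes does.

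\subsection{The Limit}

\begin{theorem}
\label{thm:limit}
Let $\mu$ be an ergodic source, and let $(\log K)/n\to R$ with $R\in[0,\infty)$ noncritical. Then
\begin{equation}
\lim_{n\to\infty}\OPT_n=V(S_R).
\end{equation}
Moreover, if $i\notin S_R$, every estimator of $J_i$ from the pivots is correct with probability tending to zero.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:limit}.
\end{IEEEproof}

The exact cost of competition is therefore $V([m])-V(S_R)$. It is zero for $R<\min_iR_i$, which includes every subexponential $K$. It has at most $m$ jumps, and all power is lost for $R>\max_iR_i$. The critical rates do not depend on $\alpha$.

Formula \eqref{eq:critical} also separates the roles of active and inactive keys. Replacing the tokens of some modes by unwatermarked text only removes sets $S$ from the maximum. Thus the presence of another active mode never lowers a critical rate, even though its key is unknown.

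\subsection{A Finite-Length Converse}

The upper bound in Theorem~\ref{thm:limit} comes from an inequality that needs no stationarity. Consider any random profile of length $n$. Let $L_S$ be the density of $\bx_{[n],S}$ evaluated at $\bx_{[n],S}$, with $L_\emptyset=1$. Let $V_n(S)$ be the supremum of $n^{-1}\sum_t\sum_{i\in S}\Pr(\delta_t=z_t=i)$ over level-$\alpha$ detectors that observe only $\bx_{[n],S}$.

\begin{proposition}
\label{prop:converse}
For $K\ge m$, $S\subseteq[m]$ and $\tau>0$, let
\begin{equation}
\label{eq:epsilon}
\epsilon=\Pr\bigl(L_{S\cup B}>K^{|B|}e^{-\tau}L_S\text{ for some }\emptyset\ne B\subseteq[m]\setminus S\bigr)+m(m+1)^{m/2}e^{-\tau/2}.
\end{equation}
Every level-$\alpha$ detector satisfies $\E\,\PC(\delta;\bd)\le V_n(S)+\epsilon$. For $i\notin S$, every estimator of $J_i$ is correct with probability at most $\epsilon$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
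\end{IEEEproof}

The first assertion is stronger than the failure of key recovery. A detector might try to use unidentified keys indirectly, for example to locate the boundaries of an identified span. The bound shows that this gains at most $\epsilon$.

\section{From the Limit to a Universal Detector}
\label{sec:detector}

The value $V(S_R)$ is defined through the source and the keys, and the verifier knows neither. We construct a Certify-and-Select (CAS) detector that needs neither. It certifies a short list of keys and then selects a rule on them, using an estimate of power that requires no labels.

\subsection{Universal Optimality}

\begin{theorem}
\label{thm:universal}
The CAS detector of Algorithm~\ref{alg:cas} depends only on $n$, $K$ and $\alpha$, and the following hold.
\begin{enumerate}
\item[(i)] CAS has level $\alpha$. On every document, the probability that it reports an inactive key at any position is at most $1/n$.
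\item[(ii)] Let $\mu$ be any source, and let $(\log K)/n\to R\in[0,\infty)$. On every sequence of documents with statistics $\mu$, CAS has $\liminf_n\PC\ge V(S_R)$.
\item[(iii)] If in addition $R$ is noncritical, then for every sequence of level-$\alpha$ detectors there is a sequence of documents with statistics $\mu$ on which $\limsup_n\PC\le V(S_R)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:universal} for (i) and (ii), and Appendix~\ref{app:limit} for (iii).
\end{IEEEproof}

The detectors in (iii) may be designed for $\mu$. Hence reference data and a correct model of the spans cannot improve the asymptotic guarantee. By (i), CAS leaves an unwatermarked document entirely unlabeled with probability at least $1-1/n$. This document-level protection also costs no asymptotic power.

\subsection{The CAS Detector}

\subsubsection{Libraries and Folds}

A \emph{step function of order} $M$ on a unit cube is constant on the dyadic cubes of side $2^{-M}$, and its values are multiples of $2^{-M}$ in $[0,2^M]$. We use two finite libraries, both increasing in $M$.
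\begin{itemize}
\item $\mathcal H_M$ contains all positive step functions $h(\mathbf u,\mathbf v)$ of order $M$ with $\int h(\mathbf u,\mathbf v)\,d\mathbf u\le1$ for every $\mathbf v$. Here $\mathbf u\in[0,1]^{k\times b}$ and $\mathbf v\in[0,1]^{k\times c}$, with $1\le k\le M$, $b\ge1$, $c\ge0$ and $b+c\le M$.
\item $\Psi_M$ contains all rules on $s\le M$ columns that depend only on rows $-k,\dots,k$ for some $k\le M$, and whose components are step functions of order $M$.
\end{itemize}
Let $M$ be the largest integer with $|\mathcal H_M|+|\Psi_M|\le n$, or $M=1$ if there is none. Then $M\to\infty$. Counting the functions with values in $\{1/2,1\}$ gives $2^{2^{M^3}}\le n$ for large $n$, so in particular $M=O(\log n)$. Set
\begin{equation}
F=\lceil n^{1/4}\rceil,\qquad\eta=n^{-1/8},\qquad\gamma=\log\bigl(1+nF(n+1)^M|\mathcal H_M|\bigr)=O(\log^2n).
\end{equation}

Each position is assigned independently and uniformly to one of $F$ folds. The next two steps are carried out separately for each fold. An interval of positions is \emph{clean} if it lies in $[n]$ and does not meet the current fold. Both steps use only clean intervals.

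\subsubsection{Certifying Keys}

For disjoint sets of keys $B\ne\emptyset$ and $C$ with $|B|+|C|\le M$, the evidence for $B$ given $C$ is
\begin{equation}
\label{eq:G}
G(B\mid C)=\max\ \frac1k\sum_{I\text{ clean},\ |I|=k}\log h(\br_{I,B},\br_{I,C}).
\end{equation}
The maximum is over the orderings of $B$ and $C$ and over $h\in\mathcal H_M$ of matching dimensions, and $k$ is the number of rows of $h$. Start with $\widehat A=\emptyset$. While there is a set $A\not\subseteq\widehat A$ of at most $M$ keys such that
\begin{equation}
\label{eq:certify}
G(B\mid A\setminus B)\ge|B|(\log K+\gamma)\qquad\text{for all }\emptyset\ne B\subseteq A\setminus\widehat A,
\end{equation}
add the first such set to $\widehat A$. Testing every $B$ prevents an inactive key from entering on the strength of the other keys in $A$.

\begin{lemma}
\label{lem:sound}
On every document, with probability at least $1-1/n$, no fold certifies an inactive key.
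\end{lemma}
\begin{IEEEproof}
Fix $h$, an ordered set $B$ of inactive keys and an ordered set $C$ of active keys. Condition on the folds and on the active columns. Split the clean intervals of length $k$ into $k$ classes by their first position modulo $k$. The intervals within a class are disjoint, so the product of $h$ over a class has mean at most $1$. The exponential of the expression maximized in \eqref{eq:G} is the geometric mean of these $k$ products. It is at most their arithmetic mean, so it also has mean at most $1$.

Suppose that $A$ is the first added set that contains an inactive key. Then \eqref{eq:certify} holds with $B$ equal to the set of inactive keys in $A$. At most $n$ keys are active, so there are at most $(n+1)^M$ ordered choices of $C=A\setminus B$. By Markov's inequality and a union bound, this happens in some fold with probability at most
\[
F|\mathcal H_M|(n+1)^M\sum_{b\ge1}K^b(Ke^\gamma)^{-b}=\frac1n.
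\]
\end{IEEEproof}

\begin{lemma}
\label{lem:complete}
Under the conditions of Theorem~\ref{thm:universal}(ii), let $B,C\subseteq[m]$ be disjoint, with $D(B\cup C)-D(C)>R|B|$. Write $J_B=\{J_i:i\in B\}$. With probability tending to one, $G(J_B\mid J_C)\ge|B|(\log K+\gamma)$ in every fold.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:universal}.
\end{IEEEproof}

\subsubsection{Selecting a Rule Without Labels}

Take $\psi\in\Psi_M$ and a tuple $A=(A_1,\dots,A_s)$ of distinct keys of matching length. At position $t$, the pair $(\psi,A)$ reports $A_i$ with probability $\psi_i(\br_{[t-k,t+k],A})$. Its gain is
\begin{equation}
g_t(\psi,A)=\sum_{i=1}^s\ind\{Z_t=A_i\}\,\psi_i(\br_{[t-k,t+k],A}),
\end{equation}
which depends on the unknown $Z_t$. To estimate it, set the $i$th entry of the center row to $x$, integrate $\psi_i$ over the other entries of that row, and keep all other rows at their observed values. Call the result $\nu_{t,i}(x)$, and let $\bar\nu_{t,i}=\int_0^1\nu_{t,i}(x)\,dx$. The estimate is
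\begin{equation}
\label{eq:proxy}
\widehat g_t(\psi,A)=\sum_{i=1}^s\Bigl[\nu_{t,i}(r_{t,A_i})-\bar\nu_{t,i}\,\frac{\ind\{r_{t,A_i}\le\eta\}}{\eta}\Bigr].
\end{equation}
If the window is not contained in $[n]$, the pair reports $0$ and we set $g_t=\widehat g_t=0$.

\begin{lemma}
\label{lem:proxy}
For every document, every fixed pair $(\psi,A)$ and every $t$ whose window lies in $[n]$,
\begin{equation}
\E[\widehat g_t\mid\br_{-t}]=\E[g_t\mid\br_{-t}]-\sum_{i=1}^s\ind\{Z_t=A_i\}\,\bar\nu_{t,i}\,\eta^{d_{t,A_i}-1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $Z_t\ne A_i$, then $r_{t,A_i}$ is uniform, and the $i$th term of \eqref{eq:proxy} has conditional mean zero. If $Z_t=A_i$, the other entries of row $t$ are uniform, so $\nu_{t,i}(r_{t,A_i})$ has the same conditional mean as $\psi_i$. In that case $\Pr(r_{t,A_i}\le\eta)/\eta=\eta^{d_{t,A_i}-1}$.
\end{IEEEproof}

The estimate never overstates the expected gain, and its bias vanishes as $\eta\to0$. It works because a watermarked pivot has density zero at the origin. Counting observations in a region that the alternative avoids is a familiar way to estimate a null proportion \cite{storey}; see \cite{liprop} for watermark proportions.

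\begin{algorithm}[!t]
\caption{CAS Attribution Detector}
\label{alg:cas}
\begin{algorithmic}[1]
\REQUIRE pivot matrix $\br\in[0,1]^{n\times K}$ and level $\alpha$.
\STATE Assign the positions to $F$ folds at random.
\FOR{each fold}
\STATE Build the list $\widehat A$ by \eqref{eq:certify}. If it is empty, report $0$ on this fold and go to the next.
\STATE Among $\psi\in\Psi_M$ and tuples $A$ of distinct keys from $\widehat A$, maximize the sum of $\widehat g_t(\psi,A)$ over the positions $t$ whose window $[t-k,t+k]$ is clean. Break ties in a fixed order.
\STATE Label the positions of this fold with the selected pair $(\psi,A)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}
\label{sec:complexity}

Each pass of \eqref{eq:certify} examines $O(K^M)$ sets of keys. A \emph{successive} variant considers only sets with $|A\setminus\widehat A|=1$. If the number of active keys is bounded, then on the event of Lemma~\ref{lem:sound} this variant makes a bounded number of passes per fold, each over $O(K)$ sets. Its running time is then $K$ times a polynomial in $n$.

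The variant satisfies Theorem~\ref{thm:universal}(i) with the same proof. Suppose that $S=\{i_1,\dots,i_s\}$ can be ordered so that
\begin{equation}
\label{eq:chain}
D(\{i_1,\dots,i_l\})-D(\{i_1,\dots,i_{l-1}\})>R,\qquad l=1,\dots,s.
\end{equation}
By Lemma~\ref{lem:complete}, with probability tending to one the variant cannot stop before it has certified $J_S$, since the first missing key in this order could still be added. Appendix~\ref{app:universal} then gives $\liminf_n\PC\ge V(S)$. By the supermodularity of $D$ (Appendix~\ref{app:rates}), \eqref{eq:chain} holds for $S=\{i:D(\{i\})>R\}$. Time linear in $K$ thus suffices for optimality when $R<\min_iD(\{i\})$, and at every noncritical rate for the long spans below.

The exhaustive libraries grow very slowly. They serve to prove attainability, and we claim no rate of convergence. Theorem~\ref{thm:universal}(i) remains valid for any finite libraries of tests and rules that satisfy the same integral and dimension constraints.

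\section{Examples and Comparison With BLADE}
\label{sec:examples}

\subsection{Long Spans}

The experiments of \cite{zhou} use a few edited spans, one for each mode. To model such documents, let $\sigma_1,\dots,\sigma_n\in\{0,\dots,m\}$ be deterministic span labels that change $o(n)$ times. Suppose that the fraction of positions with $\sigma_t=i$ tends to $w_i>0$ for each $i\in[m]$. Let the vectors $\bxi_t$ be independent, with $\xi_{t,i}\sim\pi_i$ if $\sigma_t=i$ and $\xi_{t,i}=1$ otherwise. Each $\pi_i$ is a law on $[1,\infty)$ with $0<\E_{\pi_i}\log\xi<\infty$, and an atom at $1$ represents lost watermarks. The keys are drawn as in Section~\ref{sec:sources}. Put $f_i(x)=\E_{\pi_i}[\xi x^{\xi-1}]$ and $I_i=\int_0^1f_i\log f_i$.

\begin{corollary}
\label{cor:long}
If $(\log K)/n\to R<\infty$ and $R\notin\{w_1I_1,\dots,w_mI_m\}$, the expected power of CAS converges to
\begin{equation}
\label{eq:long}
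\sum_{i:\,w_iI_i>R}w_i\,\E_{\pi_i}\bigl[\ind\{\xi>1\}\bigl(1-(1-\alpha)^\xi\bigr)\bigr].
\end{equation}
No level-$\alpha$ detector does better asymptotically, even if it knows $\sigma_1,\dots,\sigma_n$ and the laws $\pi_i$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:examples}.
\end{IEEEproof}

Each term of \eqref{eq:long} is the contribution of one mode to the power of the Oracle of \cite{zhou}, which is told the key of every span. To first order, a mode therefore receives the full Oracle power if its spans contain more than $(\log K)/I_i$ tokens, and no power if they contain fewer. For unedited text with $p_t^\star\equiv1/4$, we have $I_i=\log4-3/4$, and the threshold is about $1.57\log K$ tokens.

\subsection{Cooperation Among Active Modes}

Fix $d>1$ and an integer $\ell\ge1$. Consider a source made of independent rounds. In each round the $m$ modes write $\ell$ tokens each, in cyclic order from a uniformly random first mode, and every token has $p_t^\star=1/d$. Placing the time origin uniformly within a round makes the source stationary and ergodic.

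\begin{proposition}
\label{prop:coop}
Let $I=\log d-1+1/d$ and $\chi=d^2/(2d-1)$. For this source and every $i$,
\begin{equation}
D(\{i\})\le\frac{\chi^\ell-1}{m^2\ell},\qquad R_i\ge\frac1m\Bigl(I-\frac{\log m}{m\ell}\Bigr).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:examples}.
\end{IEEEproof}

The ratio $R_i/D(\{i\})$ grows at least linearly in $m$. For $D(\{i\})<R<R_i$, CAS certifies all $m$ keys and attains $V([m])\ge\alpha/m$. Now replace the tokens of all modes but one by unwatermarked text. The remaining mode has critical rate $D(\{i\})$, so by Theorem~\ref{thm:limit} every level-$\alpha$ detector has vanishing power. Its own pivots have the same law in both cases. The difference is that the pivots of the other modes reveal where its tokens lie.

\subsection{BLADE on Recurring Modes}

The working chain of BLADE forgets a key once it leaves the corresponding state. It must then overcome prior odds of order $1/K$ again at the next span of the same mode. This can remove all of its power.

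\begin{proposition}
\label{prop:blade}
Fix $\theta,\rho_0,\rho_1,\beta\in(0,1)$, $\varepsilon\in(0,1]$ and $\widehat f$. Let $\mu$ be an ergodic source with
\begin{equation}
\label{eq:drift}
\E\log\lambda(x_{0,i})<\log(\rho_0/\rho_1)\qquad\text{for all }i\in[m].
\end{equation}
On documents drawn from $\mu$, with no masked positions, the expected power of BLADE tends to zero as $K\to\infty$, uniformly in $n$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:examples}.
\end{IEEEproof}

The parameters in \cite{zhou} have $\rho_0=\rho_1$. With $w=\Pr(z_0=i)$, the left side of \eqref{eq:drift} is at most $(1-w)\int_0^1\log\lambda+w\log\lambda(1)$. The integral is negative by Jensen's inequality. Hence \eqref{eq:drift} holds whenever the share of each mode is below a positive constant that depends only on $\theta$ and $\widehat f$, even if $\widehat f$ is exact. On these sources, CAS keeps the power $V([m])$ at every rate $R<\min_iR_i$.

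\section{Conclusion}
\label{sec:conclusion}

We have determined the asymptotic cost of competition in token-level attribution of the Gumbel-max watermark. The divergence rate of the active pivots splits into one critical rate per mode, and the optimal power is the known-key value of the modes whose critical rate exceeds $(\log K)/n$. One detector attains this value from the pivots alone. Our converse does not cover verifiers that also evaluate the language model. The behavior at a critical rate and the limit for a growing number of active modes remain open. So does the question of whether time nearly linear in $K$ suffices when the modes must be certified jointly.

\appendices

\section{Proof of Lemma~\ref{lem:rates}}
\label{app:rates}

\emph{Properties of $D$.} Given the profile, the density of $x_{t,i}$ is at most $\xi_{t,i}$. Convexity of the divergence gives $0\le D_k(S)\le k\sum_{i\in S}\E\log\xi_{0,i}$. Now $-D_k(S)$ is a differential entropy. By subadditivity and stationarity, $D_k(S)$ is superadditive in $k$, so $D(S)=\sup_kD_k(S)/k$ exists and is finite. Data processing shows that $D$ is nondecreasing, and submodularity of entropy gives
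\begin{equation}
\label{eq:super}
D(S\cup S')+D(S\cap S')\ge D(S)+D(S').
\end{equation}
Since $\E x_{0,i}>1/2$, we have $D(\{i\})\ge D_1(\{i\})>0$. Taking $S=\{i\}$ in \eqref{eq:critical} gives $R_i\ge D(\{i\})$.

\emph{Nested maximizers.} For real $R$, let $\Phi_R(S)=D(S)-R|S|$. Suppose that $S$ maximizes $\Phi_R$ and $S'$ maximizes $\Phi_{R'}$, where $R<R'$. By \eqref{eq:super},
\[
\Phi_R(S\cup S')+\Phi_{R'}(S\cap S')\ge\Phi_R(S)+\Phi_{R'}(S')+(R'-R)|S'\setminus S|,
\]
which forces $S'\subseteq S$. The only maximizer is $[m]$ for $R<0$, and it is $\emptyset$ for $R>D([m])$. Hence there are thresholds $R_i'\in[0,D([m])]$ such that $i$ lies in every maximizer for $R<R_i'$ and in none for $R>R_i'$. If $R$ is not a threshold, the unique maximizer is $S_R'=\{i:R_i'>R\}$. Uniqueness gives \eqref{eq:inside} and \eqref{eq:outside} for $S_R'$.

\emph{Identification of the thresholds.} Let $R$ not be a threshold. If $R<R_i'$, taking $S=S_R'$ in \eqref{eq:critical} gives $R_i>R$. If $R<R_i$, let $S$ attain the maximum in \eqref{eq:critical} and put $B=S\setminus S_R'$. If $B$ were nonempty, \eqref{eq:super} would give
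\[
D(S_R'\cup B)-D(S_R')\ge D(S)-D(S\setminus B)>R|B|,
\]
contrary to \eqref{eq:outside}. Thus $i\in S\subseteq S_R'$ and $R<R_i'$. It follows that $R_i'=R_i$.

At a critical $R$, we have $S_R=S_{R'}$ for a slightly larger noncritical $R'$, so \eqref{eq:inside} still holds. Finally, $\max_S\Phi_R(S)$ is continuous in $R$, equals $D([m])$ at $R=0$, vanishes for large $R$, and has slope $-|S_R|$ at noncritical $R$. Therefore $D([m])=\int_0^\infty|S_R|\,dR=\sum_iR_i$.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:converse}}
\label{app:converse}

\emph{Change of measure.} Let $T=[m]\setminus S$, and let $\mathcal T$ be the complement of the event in \eqref{eq:epsilon}. Fix $t$, and condition on $(J_i)_{i\in S}$ and $\bx_S$. Let $\by$ consist of the other $K-|S|$ columns of $\br$, and let $\E_0$ denote expectation when $\by$ is uniform.

The keys of $T$ form a uniform injection $\phi$ from $T$ into these columns. Write $\by_\phi$ for the columns that $\phi$ selects. Given $\phi$, the density of $\by$ restricted to $\mathcal T$ is
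\[
w(\phi)=\frac{L_{[m]}(\bx_S,\by_\phi)}{L_S(\bx_S)}\,\ind\{(\bx_S,\by_\phi)\in\mathcal T\}.
\]
Its further restriction to the event $z_t=i$ is
\[
w_i(\phi)=w(\phi)\Pr(z_t=i\mid\bx_S,\bx_T=\by_\phi)\le w(\phi).
\]

\emph{Second moment.} Suppose that the images of $\phi$ and $\phi'$ share $b\ge1$ columns, and let $B\subseteq T$ be the preimage of these columns under $\phi$. Keep only the constraint of $\mathcal T$ that concerns $B$, and integrate $w(\phi)$ over the columns $\phi(T\setminus B)$. The result is at most
\[
\frac{L_{S\cup B}}{L_S}\,\ind\Bigl\{\frac{L_{S\cup B}}{L_S}\le K^be^{-\tau}\Bigr\}\le K^be^{-\tau}.
\]
The factor $w(\phi')$ does not involve those columns, and $\E_0w(\phi')\le1$. Hence $\E_0[w(\phi)w(\phi')]\le K^be^{-\tau}$.

Two independent uniform injections share exactly $b$ columns with probability at most $\binom mb(m/K)^b$, because $|T|/(K-|S|)\le m/K$. With $\operatorname{avg}$ denoting the average over injections, we obtain
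\begin{equation}
\label{eq:second}
\operatorname*{avg}_{\phi,\phi'}\ \ind\{\phi(T)\cap\phi'(T)\ne\emptyset\}\,\E_0[w(\phi)w(\phi')]\le(m+1)^me^{-\tau}=:\Delta.
\end{equation}

\emph{Modes outside $S$.} For $i\in T$ and a column $j$ of $\by$, put $W_j=\operatorname{avg}_\phi\ind\{\phi(i)=j\}w(\phi)$. Since $\sum_j\psi_{t,j}\le1$, the conditional probability of $\{\delta_t=J_i\}\cap\mathcal T$ is
\[
\E_0\sum_jW_j\psi_{t,j}\le\E_0\max_jW_j\le\Bigl(\sum_j\E_0W_j^2\Bigr)^{1/2}\le\sqrt\Delta.
\]
The last step uses \eqref{eq:second}, since the sum involves only pairs with $\phi(i)=\phi'(i)$. This argument does not use the level constraint, so it also proves the assertion about estimators of $J_i$.

\emph{Modes in $S$.} For $i\in S$, put $W=\operatorname{avg}_\phi w_i(\phi)$. Terms with disjoint images are independent under $\E_0$, so the variance of $W$ is at most $\Delta$ by \eqref{eq:second}. Also $\E_0W\le\Pr(z_t=i\mid\bx_S)$. By the Cauchy--Schwarz inequality, the conditional probability of $\{\delta_t=J_i,\ z_t=i\}\cap\mathcal T$ is
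\[
\E_0[W\psi_{t,J_i}]\le\Pr(z_t=i\mid\bx_S)\,\E_0\psi_{t,J_i}+\sqrt\Delta.
\]

Average $\E_0\psi_{t,J_i}$ over the keys of $S$, which are independent of $\bx_S$. The result is a function $\psi'_{t,i}$ of $\bx_S$ alone. By \eqref{eq:level} and Fubini's theorem, these functions define a level-$\alpha$ detector that observes only $\bx_S$. Summing over $i\in[m]$ and removing the conditioning gives
\[
\Pr(\delta_t=Z_t\ne0)\le\sum_{i\in S}\E\bigl[\ind\{z_t=i\}\psi'_{t,i}\bigr]+\Pr(\mathcal T^c)+m\sqrt\Delta.
\]
Averaging over $t$ completes the proof.\hfill\IEEEQED

\section{Proofs of Lemma~\ref{lem:complete} and Theorem~\ref{thm:universal}(i) and (ii)}
\label{app:universal}

We use two observations. First, by a Chernoff bound, all folds have at most $2n^{3/4}$ positions with probability tending to one. Second, the mean of a bounded measurable function of a pivot window is a bounded continuous function of the corresponding profile window, by Scheff\'e's lemma. Its average along documents with statistics $\mu$ therefore converges to its mean under $\mu$.

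\begin{IEEEproof}[Proof of Lemma~\ref{lem:complete}]
Choose $k$ with $D_k(B\cup C)-D_k(C)>kR|B|$. Average the densities of $\bx_{[k],B\cup C}$ and $\bx_{[k],C}$ over dyadic cubes of side $2^{-l}$, and let $h_l$ be the ratio of the two averages. Every cube has positive probability, so $h_l>0$. Moreover $\int h_l(\mathbf u,\mathbf v)\,d\mathbf u=1$.

The mean $\E\log h_l$ is the difference of the two quantized divergences. It converges to $D_k(B\cup C)-D_k(C)$, because divergences converge along refining partitions that generate the Borel sets. Take $l$ large and round the values of $h_l$ down to a fine dyadic grid. This gives a fixed $h$ that lies in $\mathcal H_M$ for all large $M$ and has $\E\log h>kR|B|$.

Consider the sum of $\log h(\br_{I,J_B},\br_{I,J_C})$ over all intervals $I\subseteq[n]$ of length $k$. Its mean is $n\E\log h+o(n)$. Its variance is $O(n)$, since the terms are bounded and terms on disjoint intervals are independent. For each fold, deleting the intervals that are not clean changes the sum by $O(n^{3/4})$. The claim follows from $\log K+\gamma=nR+o(n)$.
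\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:universal}(i)]
Given the folds, the pair used at position $t$ is selected without row $t$. Every rule in $\Psi_M$ has integral at most $\alpha$ over its center row. Thus \eqref{eq:level} holds given the folds, and hence after averaging over them. CAS reports only certified keys, so the second assertion follows from Lemma~\ref{lem:sound}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:universal}(ii)]
Let $S=S_R$, which we may assume to be nonempty. By \eqref{eq:inside} and Lemma~\ref{lem:complete}, with probability tending to one the set $A=J_S$ satisfies \eqref{eq:certify} in every fold, whatever the current list is. Together with Lemma~\ref{lem:sound}, this shows that with probability tending to one
\begin{equation}
\label{eq:list}
\text{every final list contains }J_S\text{ and contains only active keys.}
\end{equation}
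The rest of the proof applies to any $S$ with property \eqref{eq:list}.

\emph{A nearly optimal rule in the library.} Let $Q$ be the product of the uniform law on row $0$ and the law of $\bx_{-0,S}$. The objective in \eqref{eq:V} equals $\sum_i\int\psi_ia_i\,dQ$, and the functions $a_i$ of \eqref{eq:a} are $Q$-integrable.

Take a nearly optimal rule. Replace it by its conditional expectation under $Q$ given the dyadic cells of side $2^{-l}$ of rows $-l,\dots,l$. The result is again a rule, because both $Q$ and the partition are products across row $0$ and the other rows. As $l\to\infty$, its objective converges to that of the original rule, by martingale convergence and dominated convergence. Rounding the values down preserves the constraints. So for every $\zeta>0$ there is a rule $\psi^\circ$ that lies in $\Psi_M$ for all large $M$ and has objective at least $V(S)-\zeta$.

\emph{Its estimated gain.} Let $A^\circ=(J_i)_{i\in S}$. The mean of $\widehat g_t(\psi^\circ,A^\circ)$ is the function
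\[
\Gamma_\eta(\bxi)=\sum_{i\in S}\E\bigl[\nu_{0,i}(x_{0,i})-\bar\nu_{0,i}\,\eta^{\xi_{0,i}-1}\bigm|\bxi\bigr],
\]
evaluated at the window of the document around $t$. For fixed $\eta$, it is continuous and lies in $[-1,m]$. As $\eta\downarrow0$, it increases to $\sum_i\ind\{z_0=i\}\E[\psi_i^\circ\mid\bxi]$, by Lemma~\ref{lem:proxy}. Bound $\Gamma_\eta$ below by $\Gamma_{\eta_0}$ for a fixed $\eta_0$, let $n\to\infty$, and then let $\eta_0\downarrow0$. This gives
\begin{equation}
\label{eq:benchmark}
\liminf_n\frac1n\sum_t\E\,\widehat g_t(\psi^\circ,A^\circ)\ge V(S)-\zeta.
\end{equation}

\emph{Uniform concentration.} Let $\mathcal C$ be the set of pairs $(\psi,A)$ with $\psi\in\Psi_M$ and $A$ a tuple of active keys. This set is deterministic, and $\log|\mathcal C|=O(\log^2n)$.

Fix a pair and a fold $\mathcal F$. Each of the sequences $\widehat g_t$ and $\ind\{t\in\mathcal F\}g_t$ splits into $2M+1$ subsequences of independent variables. All terms lie in an interval of length $M+n^{1/8}$. By Hoeffding's inequality, each of the two sums deviates from its mean by more than $n^{2/3}$ with probability at most
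\[
2(2M+1)\exp\Bigl(-\frac{2n^{1/3}}{(2M+1)^2(M+n^{1/8})^2}\Bigr)=\exp\bigl(-n^{1/12-o(1)}\bigr).
\]
In addition, at most $2(2M+1)n^{3/4}$ windows meet a given fold, and they contribute $n^{7/8+o(1)}$ at most to the sum of $\widehat g_t$. A union bound now gives a deterministic $e_n=o(n)$ such that, with probability tending to one, all pairs in $\mathcal C$ and all folds satisfy
\begin{equation}
\label{eq:uniform}
\Bigl|\sum_{t:\text{ window clean}}\widehat g_t-\sum_t\E\,\widehat g_t\Bigr|\le e_n,\qquad
\Bigl|\sum_{t\in\mathcal F}g_t-\frac1F\sum_t\E\,g_t\Bigr|\le n^{2/3}.
\end{equation}

\emph{The selected rules.} Suppose that \eqref{eq:list} and \eqref{eq:uniform} hold. In each fold, the selected pair $c$ lies in $\mathcal C$, and $(\psi^\circ,A^\circ)$ was a candidate. Lemma~\ref{lem:proxy} and the first part of \eqref{eq:uniform} give
\[
\sum_t\E\,g_t(c)\ge\sum_t\E\,\widehat g_t(c)\ge\sum_t\E\,\widehat g_t(\psi^\circ,A^\circ)-2e_n,
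\]
where the expectations are computed for a fixed pair and then evaluated at $c$. Now sum the second part of \eqref{eq:uniform} over the folds. The total gain of CAS is at least
\[
\sum_t\E\,\widehat g_t(\psi^\circ,A^\circ)-2e_n-Fn^{2/3}.
\]
The total gain is always nonnegative, and its mean is $n\PC$. Since $Fn^{2/3}=o(n)$, \eqref{eq:benchmark} yields $\liminf_n\PC\ge V(S)-\zeta$. Finally let $\zeta\downarrow0$.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:limit} and Theorem~\ref{thm:universal}(iii)}
\label{app:limit}

Suppose that a sequence of random profiles satisfies
\begin{equation}
\label{eq:stable}
n^{-1}\log L_S\to D(S)\ \text{in probability}\quad\text{and}\quad V_n(S)\le V(S)\qquad\text{for all }S\subseteq[m].
\end{equation}
Apply Proposition~\ref{prop:converse} with $S=S_R$ and $\tau=\sqrt n$. For noncritical $R$, \eqref{eq:outside} gives $\epsilon\to0$. Hence
\begin{equation}
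\label{eq:upper}
\E\,\PC(\delta;\bd)\le V(S_R)+o(1)\qquad\text{uniformly over level-}\alpha\text{ detectors},
\end{equation}
and no key $J_i$ with $i\notin S_R$ can be estimated with nonvanishing probability of success.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limit}]
We use Barron's ergodic theorem for densities \cite{barron} in the following form. If the length-$n$ marginals of a stationary ergodic process on a unit cube have densities $L_n$, with finite divergence rate $D$ from the uniform law, then $n^{-1}\log L_n\to D$ almost surely.

The pivot process is a coordinatewise function of an ergodic process and an independent i.i.d.\ process, so it is ergodic. This proves the first part of \eqref{eq:stable}. The second part holds by stationarity, since the decision of a detector at position $t$ becomes a rule on $S$ after a shift. The upper bound and the assertion about keys follow.

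For the lower bound, apply Birkhoff's theorem to a countable convergence-determining family of functions for each window length. For almost every profile, the resulting documents have statistics $\mu$ under every choice of keys. Theorem~\ref{thm:universal}(i) and (ii) and Fatou's lemma give $\liminf_n\OPT_n\ge V(S_R)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:universal}(iii)]
Form a profile by concatenating independent copies of $(\bxi_1,\dots,\bxi_k)$ and truncating at length $n$. Then $V_n(S)\le V(S)$, because the blocks that do not contain $t$ can be integrated out of the decision at $t$.

For fixed $k$, the law of large numbers gives $n^{-1}\log L_S\to D_k(S)/k$ in probability. It also shows that the empirical distribution of windows of length $l$ converges to a law within total variation distance $l/k$ of the law of $(\bxi_1,\dots,\bxi_l)$. By a diagonal argument, we can let $k=k_n\to\infty$ so slowly that \eqref{eq:stable} holds and $\sum_{l\le n}2^{-l}\Delta_{n,l}\to0$ in probability. Here $\Delta_{n,l}$ is the Prokhorov distance between that empirical distribution and the law of $(\bxi_1,\dots,\bxi_l)$.

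There are thus sets $\mathcal D_n$ of documents with $\Pr(\mathcal D_n)\to1$ such that every sequence chosen from them has statistics $\mu$. By \eqref{eq:upper}, the infimum of $\PC(\delta;\bd)$ over $\mathcal D_n$ is at most $(V(S_R)+o(1))/\Pr(\mathcal D_n)$. Choose documents within $1/n$ of this infimum.
\end{IEEEproof}

\section{Proofs for Section~\ref{sec:examples}}
\label{app:examples}

The first two proofs use a standard identity. The divergence of a finite mixture from the uniform law equals the average divergence of its components minus the mutual information between the component and the sample. With $N$ components, this information lies in $[0,\log N]$.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:long}]
Let $\mu_i$ be the i.i.d.\ law of the profile within a span with label $i$, and let $w_0=1-\sum_{i\ge1}w_i$. For each length, all but $o(n)$ windows lie within one span. By Hoeffding's inequality and the Borel--Cantelli lemma, the documents almost surely have statistics $\mu=\sum_{i=0}^mw_i\mu_i$. The mixture identity gives $D(S)=\sum_{i\in S}w_iI_i$, so $R_i=w_iI_i$.

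Consider the following rule on $S_R$. Find the smallest $i\in S_R$, if any, whose pivots at positive times have a long-run average above $1/2$. Report $i$ if $x_{0,i}>1-\alpha$. By the law of large numbers, this rule finds $i$ almost surely under $\mu_i$ for each $i\in S_R$. Its objective is therefore \eqref{eq:long}. Theorem~\ref{thm:universal}(ii) and Fatou's lemma give the lower bound.

For the upper bound, apply Proposition~\ref{prop:converse} to the given profile with $S=S_R$ and $\tau=\sqrt n$. The densities $L_S$ are products, so the law of large numbers gives $\epsilon\to0$. At a position with $\sigma_t=i$, row $t$ and its label are independent of the other rows, and $\E_{\pi_i}[\ind\{\xi>1\}\xi x^{\xi-1}]$ is nondecreasing in $x$. By the Neyman--Pearson lemma, it is optimal to report $i\in S_R$ when $x_{t,i}>1-\alpha$. Thus $V_n(S_R)$ converges to \eqref{eq:long}.
\end{IEEEproof}

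\begin{IEEEproof}[Proof of Proposition~\ref{prop:coop}]
The random origin and the incomplete rounds change $D_k(S)$ by $O(1)$. Hence $D(S)$ is the divergence in one round divided by $m\ell$.

In one round, column $i$ has density $m^{-1}\sum_{a=1}^m\Lambda_a$, where $\Lambda_a$ is the product of the factors $d\,x_{t,i}^{d-1}$ over the $a$th span. Under the uniform law, the $\Lambda_a$ are independent with mean $1$ and second moment $\chi^\ell$. The divergence is at most the chi-square divergence, which is $(\chi^\ell-1)/m$.

Given the first mode, the divergence of all $m$ columns in a round is $m\ell I$. The mixture identity gives $D([m])\ge I-(\log m)/(m\ell)$. The critical rates are equal by cyclic symmetry, so Lemma~\ref{lem:rates} gives $R_i=D([m])/m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:blade}]
Below, $C$ denotes constants that depend only on the parameters of BLADE. Write $\lambda_{u,j}=\lambda(r_{u,j})$, $\kappa=(1-\rho_1)\beta/(K-1)$ and $\rho=\rho_1-\kappa$. For large $K$ we have $0\le\rho\le\rho_1$.

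\emph{Backward messages.} The unnormalized backward messages start from $b_{n+1}\equiv1$. With $Y_u=K^{-1}\sum_{j\ge1}\lambda_{u,j}b_{u+1}(j)$, they satisfy, for $j\ge1$,
\begin{align*}
b_u(j)&=\rho\lambda_{u,j}b_{u+1}(j)+y_u,\qquad y_u=(1-\rho_1)(1-\beta)b_{u+1}(0)+\kappa KY_u,\\
b_u(0)&=\rho_0b_{u+1}(0)+(1-\rho_0)Y_u.
\end{align*}
Put $y_{n+1}=1$. Then $y_u/b_u(0)\in[1/C,C]$ and $b_u(0)\ge\rho_0b_{u+1}(0)$, so $y_{u+l}\le C\rho_0^{-l}y_u$.

\emph{Forward messages.} These start from $a_1\equiv1/(K+1)$. With $Y_u'=\sum_{j\ge1}\lambda_{u,j}a_u(j)$, they satisfy
\begin{align*}
a_{u+1}(j)&=\rho\lambda_{u,j}a_u(j)+y'_{u+1},\qquad y'_{u+1}=(1-\rho_0)a_u(0)/K+\kappa Y_u',\\
a_{u+1}(0)&=\rho_0a_u(0)+(1-\rho_1)(1-\beta)Y_u'.
\end{align*}
Thus $Ky_u'/a_u(0)\in[1/C,C]$ for $u\ge2$. Put $y_1'=1/(K+1)$. Since $Y_1'\ge(1-\theta)/2$, we have $y_1'\le Cy_2'$. It follows that $y'_{t-l}\le C\rho_0^{-l}y_t'$.

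Unrolling both recursions shows that, as a function of $j\ge1$, the posterior $\omega_{t,j}\propto a_t(j)b_{t+1}(j)$ is proportional to $H_j^-H_j^+$, where
\[
H_j^\pm=1+\sum_{l\ge1}c_l^\pm\prod_{u=1}^l\lambda_{t\pm u,j},\qquad0\le c_l^\pm\le C(\rho_1/\rho_0)^l.
\]
The sums stop at the ends of the document. The coefficients $c_l^\pm$ are random but do not depend on $j$.

\emph{An inactive key wins.} Fix a mode $i$, and define, from the two-sided pivot process,
\[
T_L^\pm=C\sum_{l>L}(\rho_1/\rho_0)^l\prod_{u=1}^l\lambda(x_{t\pm u,i}).
\]
By \eqref{eq:drift} and the ergodic theorem, $T_L^\pm\to0$ almost surely as $L\to\infty$. The joint law of these variables does not depend on $t$, $n$ or $K$.

Suppose that the pivots of a key $j$ are at least those of $J_i$ at all positions within distance $L$ of $t$. Then $H^\pm_{J_i}\le H_j^\pm+T_L^\pm\le(1+T_L^\pm)H_j^\pm$, and so
\begin{equation}
\label{eq:dominate}
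\widehat q_{t,J_i}\le(1+T_L^-)(1+T_L^+)\,\widehat q_{t,j}.
\end{equation}

Given $\zeta>0$, choose $0<v<v'<1$, then $L$, and then $v''\in(v',1)$, so that each of the events
\[
x_{t,i}\le v,\qquad(1+T_L^-)(1+T_L^+)<\widehat f(v')/\widehat f(v),\qquad\max_{|u-t|\le L}x_{u,i}\le v''
\]
has probability at least $1-\zeta$. Some inactive key $j$ has all its pivots within distance $L$ of $t$ above $v''$, except with probability at most $(1-(1-v'')^{2L+1})^{K-m}$. When all four events occur, \eqref{eq:dominate} gives $\widehat q_{t,j}\widehat f(r_{t,j})>\widehat q_{t,J_i}\widehat f(r_{t,J_i})$, and BLADE does not report $J_i$. Hence $\Pr(\delta_t=J_i)\le3\zeta+o(1)$ as $K\to\infty$, uniformly in $t$ and $n$. Sum over $i\in[m]$ and let $\zeta\downarrow0$.
\end{IEEEproof}

\end{document}
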